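# A short proof of uniform convergence in contrastive learning

Claude

*Autonomous unpublished manuscript*

Consistency arguments for contrastive learning commonly require the empirical risk to converge uniformly to the true risk. Christensen showed that this happens when the expected Rademacher complexity of the discriminator class vanishes, and verified the criterion for neural networks and for mixtures of exponential families. His proof combines symmetrisation, scalar and vector contraction, a complexity bound for deep networks and a moment bound for sample maxima. We derive all three results from one inequality, which is proved from scratch by replacing one summand at a time. For the two models, the argument needs only first moments, and it gives the rate $n^{-1/2}$ when second moments exist.

**KEYWORDS**

Contrastive learning, mixture models, neural networks, Rademacher complexity, uniform convergence

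## 1 | INTRODUCTION

Let $p$ and $q$ be probability densities on $\mathcal X\subseteq\mathbb R^m$. Contrastive learning estimates $\log p-\log q$ by fitting a classifier which tells the two distributions apart. The data are independent copies $(X_i,Y_i)$ of a pair $(X,Y)$, where $Y$ is uniform on $\{0,1\}$, and $X$ is drawn from $p$ if $Y=1$ and from $q$ if $Y=0$. The classifier is specified by its logit $a(x;\theta)\in\mathbb R$, with $\theta\in\Theta$. On the logit scale, the cross-entropy loss is

$$\ell(y,s)=\log(1+e^s)-ys .$$

It is nonnegative, and it is 1-Lipschitz in $s$ because its derivative $e^s/(1+e^s)-y$ lies in $[-1,1]$. The risk, the empirical risk and their largest discrepancy are

$$J(\theta)=\mathbb E\,\ell(Y,a(X;\theta)),\qquad J_n(\theta)=\frac1n\sum_{i=1}^n\ell(Y_i,a(X_i;\theta)),\qquad U_n=\sup_{\theta\in\Theta}|J_n(\theta)-J(\theta)| .$$

As usual, suprema over $\Theta$ are taken to be measurable. In the two concrete models below, this follows from continuity in $\theta$.

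The consistency theorem of Gutmann and Hyvärinen (2012) assumes the *uniform convergence condition* $U_n\xrightarrow{P}0$, as does its extension to mixtures by Matsuda and Hyvärinen (2019). Riou-Durand and Chopin (2018) proved consistency under an integrability assumption which holds for exponential families. Sonobe et al. (2026, Supplementary Lemma 1) obtained uniform convergence under smoothness and envelope assumptions. Christensen (n.d.) gave a general criterion in terms of Rademacher complexity, and applied it to neural networks and to mixtures. These three results, his Propositions 6, 8 and 9, correspond to the three parts of the following theorem. The notation and the models are set out in Sections 2–4.

**Theorem 1** *In each of the following cases $\mathbb EU_n\to0$, so that the uniform convergence condition holds by Markov's inequality.*

1. *The risk is finite at some point of $\Theta$, and $\mathbb E\operatorname{Rad}(\mathcal A\circ X)\to0$.*
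2. *The logit is a dense neural network with Lipschitz activations, $\Theta$ is bounded, and $\mathbb E\|X\|_\infty<\infty$.*
3. *The logit is the log-ratio of two non-normalised finite mixtures from an exponential family with sufficient statistic $f$, $\Theta$ is bounded, and $\mathbb E\|f(X)\|_1<\infty$.*

*In cases 2 and 3, $\mathbb EU_n=O(n^{-1/2})$ if the corresponding second moment is finite.*

**Remark** These hypotheses ask for no more than Christensen's. He assumes throughout that the model contains the optimal discriminator, whose risk is at most $\log2$, so the risk is finite somewhere. For networks he requires a moment of order $2+\eta$, with $\eta>0$. For mixtures he uses a fourth moment of $f(X)$, obtained from the cumulant function. We show in Section 4 that the first moment is automatic in that setting, and that the conclusion is false without it.

The established proof of part 1 has two stages. Symmetrisation with a ghost sample leads to the Rademacher complexity of the loss class, and the contraction lemma of Ledoux and Talagrand (1991) then removes the loss. See Jiao et al. (2026, Proposition 3.9 and Lemma 3.11) for a recent account. For parts 2 and 3, Christensen adds a complexity bound for deep networks, the vector-contraction inequality of Maurer (2016), which rests on Khintchine's inequality, and an estimate for the largest observation.

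Here, a single replacement step turns each centred loss directly into a randomly signed comparison function. For part 1, the comparison function is the logit. For parts 2 and 3 it is *linear in $\theta$*, so no complexity of a network or a mixture has to be computed. Beyond elementary properties of expectation, the proof uses only the law of large numbers, in the form that averages of i.i.d. integrable variables converge to their mean in $L^1$.

Section 2 contains the replacement inequality and the proof of part 1. Sections 3 and 4 treat parts 2 and 3, and Section 5 discusses the consequences and limits of the method.

## 2 | A REPLACEMENT INEQUALITY AND UNIFORM CONVERGENCE

Throughout, $\Omega,\Omega_1,\Omega_2,\dots$ are independent uniform signs, independent of all other variables.

**Definition** The Rademacher complexity of the logit class on the sample is

$$\operatorname{Rad}(\mathcal A\circ X)=\mathbb E_\Omega\sup_{\theta\in\Theta}\frac1n\sum_{i=1}^n\Omega_i\,a(X_i;\theta),$$

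where a subscript on $\mathbb E$ indicates which variables are averaged.

Fix $\theta_0\in\Theta$ with $J(\theta_0)<\infty$, and put $\varepsilon_n=\mathbb E|J_n(\theta_0)-J(\theta_0)|$. The law of large numbers gives $\varepsilon_n\to0$.

Our comparison function may depend on an auxiliary random variable $\xi$. We take $\xi,\xi_1,\xi_2,\dots$ to be i.i.d. and independent of the data.

**Lemma 2 (Replacement inequality)** *Let $v(x,\xi;\theta)$ be a real function with $\mathbb E\sup_\theta|v(X,\xi;\theta)|<\infty$, and suppose that*

$$|a(x;\theta)-a(x;\theta')|\le\mathbb E_\xi|v(x,\xi;\theta)-v(x,\xi;\theta')|\quad\text{for all }x,\theta,\theta'. \tag{1}$$

*Then*

$$\mathbb EU_n\le\varepsilon_n+4\rho_n,\qquad\text{where}\quad\rho_n=\mathbb E\sup_\theta\frac1n\sum_{i=1}^n\Omega_i\,v(X_i,\xi_i;\theta).$$

**Proof** Write $g_\theta=\ell(Y,a(X;\theta))$ and $v_\theta=v(X,\xi;\theta)$. Since the loss is 1-Lipschitz,

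$$|g_\theta-g_{\theta'}|\le\mathbb E_\xi|v_\theta-v_{\theta'}|. \tag{2}$$

Taking $\theta'=\theta_0$ shows that $\sup_\theta|g_\theta|$ is integrable. For every bounded, non-random $u:\Theta\to\mathbb R$,

$$
\begin{aligned}
\mathbb E\sup_\theta\,(2u_\theta+g_\theta-\mathbb Eg_\theta)
&\le\mathbb E\sup_\theta\,(u_\theta+g_\theta)+\mathbb E\sup_\theta\,(u_\theta-g_\theta)\\
&=\mathbb E\sup_{\theta,\theta'}\,(u_\theta+u_{\theta'}+g_\theta-g_{\theta'})\\
&\le\mathbb E\sup_{\theta,\theta'}\,(u_\theta+u_{\theta'}+|v_\theta-v_{\theta'}|)\\
&=\mathbb E\sup_\theta\,(2u_\theta+2\Omega v_\theta).
\end{aligned}\tag{3}
$$

The first line uses $2u+g-\mathbb Eg=(u+g)+\mathbb E(u-g)$ and $\sup\mathbb E\le\mathbb E\sup$. The third uses (2) and $\sup\mathbb E_\xi\le\mathbb E_\xi\sup$. For the last, the absolute value may be dropped by symmetry in $\theta$ and $\theta'$. The supremum then splits into $\sup(u+v)+\sup(u-v)$, which equals $\mathbb E_\Omega\sup(2u+2\Omega v)$.

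Now let $\Delta=J_n-J$, so that $n\Delta$ is a sum of $n$ independent copies of $g-\mathbb Eg$. For $i=1,\dots,n$ in turn, replace the $i$th summand by $2\Omega_iv(X_i,\xi_i;\cdot)$. No replacement decreases the expected supremum: condition on the other $n-1$ summands, call their sum $2u$, and apply (3). Hence $\mathbb E\sup\Delta\le2\rho_n$. As $-g$ also satisfies (2), we likewise have $\mathbb E\sup(-\Delta)\le2\rho_n$. It remains to take expectations in

$$U_n\le|\Delta(\theta_0)|+\sup\Delta-\inf\Delta. \qquad\square$$

**Remark** Pairing two suprema and treating one coordinate at a time is the method by which Meir and Zhang (2003) proved the contraction lemma. The use of an auxiliary random variable comes from Maurer (2016, Lemma 7). Both arguments start from a sum which already carries random signs. The first line of (3), a form of the convexity behind symmetrisation, lets the same step act on the centred loss itself.

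We apply the lemma twice. The first application proves part 1 of Theorem 1.

**Proposition 3** *We have $\mathbb EU_n\le\varepsilon_n+4\,\mathbb E\operatorname{Rad}(\mathcal A\circ X)$.*

**Proof** We may assume that the right-hand side is finite. Take $v(x;\theta)=a(x;\theta)-a(x;\theta_0)$, with no dependence on $\xi$. Then (1) holds, and $\rho_n=\mathbb E\operatorname{Rad}(\mathcal A\circ X)$ because the signs have mean zero. To check integrability, move the average over $\Omega_2,\dots,\Omega_n$ inside the supremum. Since $v(x;\theta_0)=0$, this gives

$$n\operatorname{Rad}(\mathcal A\circ X)\ge\mathbb E_\Omega\sup_\theta\Omega_1v(X_1;\theta)\ge\tfrac12\sup_\theta|v(X_1;\theta)|.$$

Thus Lemma 2 applies. $\square$

**Remark** The term $\varepsilon_n$ is absent from Christensen's Lemma 2, but it cannot be omitted. If $\Theta=\{\theta_0\}$, the Rademacher complexity is zero while $\mathbb EU_n=\varepsilon_n$. This does not affect his limit statement.

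The second application serves both models.

**Proposition 4** *Suppose that $\Theta\subseteq[-R,R]^D$ and that*

$$|a(x;\theta)-a(x;\theta')|\le B(x)\,\|\theta-\theta'\|_\infty\quad\text{for all }x,\theta,\theta', \tag{4}$$

*where $B\ge0$ and $\mathbb EB(X)<\infty$. Then $\mathbb EU_n\to0$. If $B(X)$ and the loss at $\theta_0$ have finite second moments, then $\mathbb EU_n=O(n^{-1/2})$.*

**Proof** Let $\xi$ be uniform on $\{-1,1\}^D$. Every $t\in\mathbb R^D$ satisfies $t=\mathbb E[\xi\,\xi^\top t]$, so $\|t\|_\infty\le\mathbb E|\xi^\top t|$. Hence Lemma 2 applies to $v(x,\xi;\theta)=B(x)\,\xi^\top\theta$. Maximising over each coordinate of $\theta$ separately gives

$$\rho_n\le R\sum_{j=1}^D\mathbb E\Big|\frac1n\sum_{i=1}^n\Omega_i\xi_{ij}B(X_i)\Big|=DR\;\mathbb E\Big|\frac1n\sum_{i=1}^n\Omega_iB(X_i)\Big|,$$

which tends to zero by the law of large numbers. Under the second moment assumptions, this average and $J_n(\theta_0)-J(\theta_0)$ both have mean zero and variance $O(1/n)$, which gives the rate. $\square$

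In both models below we may enlarge $\Theta$ to a cube $[-R,R]^D$, as this can only increase $U_n$. We take $\theta_0=0$. The logit $a(x;0)$ is then constant in $x$, so the loss at $\theta_0$ is bounded. Only (4) remains to be checked.

## 3 | NEURAL NETWORKS

Consider a fixed architecture

$$z_0=x,\qquad z_l=\sigma_l(W_lz_{l-1}+b_l)\quad(l=1,\dots,L),\qquad a(x;\theta)=z_L,$$

where each $\sigma_l$ is Lipschitz and $\theta\in[-R,R]^D$ lists the entries of all the $W_l$ and $b_l$. In this section, $\|\cdot\|$ is the maximum norm.

**Proposition 5** *Condition (4) holds with $B(x)=LC^L(1+\|x\|)$, where $C$ depends only on $R$, the layer widths and the activations.*

**Proof** Let primes refer to $\theta'$, and put $\delta=\|\theta-\theta'\|$. The Lipschitz property of $\sigma_l$ and the identity $Wz-W'z'=W'(z-z')+(W-W')z$ give a constant $C$ such that, for every $l$,

$$1+\|z_l\|\le C(1+\|z_{l-1}\|),\qquad\|z_l-z_l'\|\le C\|z_{l-1}-z_{l-1}'\|+C\delta(1+\|z_{l-1}\|).$$

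By induction, $1+\|z_l\|\le C^l(1+\|x\|)$ and $\|z_l-z_l'\|\le lC^l\delta(1+\|x\|)$. Take $l=L$. $\square$

Part 2 of Theorem 1 and its rate now follow from Proposition 4.

## 4 | MIXTURES OF EXPONENTIAL FAMILIES

In the model of Matsuda and Hyvärinen (2019), as parametrised by Christensen, $p$ and $q$ are modelled by

$$h(x)\sum_{k=1}^Ke^{\phi_k^\top f(x)}\qquad\text{and}\qquad h(x)\sum_{l=1}^Le^{w_l^\top f(x)}. \tag{5}$$

Here $h\ge0$ and $f:\mathcal X\to\mathbb R^{d+1}$ are fixed, and $\theta$ lists the entries of all the $\phi_k$ and $w_l$. The factor $h$ cancels in the logit, which is

$$a(x;\theta)=\log\sum_{k=1}^Ke^{\phi_k^\top f(x)}-\log\sum_{l=1}^Le^{w_l^\top f(x)}.$$

**Proposition 6** *Condition (4) holds with $B(x)=2\|f(x)\|_1$.*

**Proof** If $\|\theta-\theta'\|_\infty=\delta$, then every exponent changes by at most $c=\delta\|f(x)\|_1$. Each of the two sums is therefore multiplied by a factor in $[e^{-c},e^c]$, and its logarithm changes by at most $c$. $\square$

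Together with Proposition 4, this gives part 3 and its rate, and completes the proof of Theorem 1.

**Remark** Christensen's Proposition 9 states no moment assumption, because its proof obtains moments by differentiating the cumulant function. That step is justified when $p$ and $q$ have the form (5) with every component parameter in the interior of $\{\phi:\int he^{\phi^\top f}<\infty\}$. In this case our assumption is also automatic. For such a parameter $\phi$, a coordinate vector $e_j$ and small $t>0$,

$$\int e^{t|f_j|}\,he^{\phi^\top f}\le\int he^{(\phi+te_j)^\top f}+\int he^{(\phi-te_j)^\top f}<\infty,$$

so $f(X)$ has moments of all orders.

**Remark** The first moment is necessary whenever $\Theta$ contains a neighbourhood of $0$, as Christensen's product of Euclidean balls does. For small $t>0$, let $\theta_\pm$ have all $\phi_k=\pm te_j$ and all $w_l=0$, so that $a(x;\theta_\pm)=\log(K/L)\pm tf_j(x)$. Since $\ell$ is 1-Lipschitz and $\ell(y,s)+\ell(y,-s)\ge|s|$,

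$$J(\theta_+)+J(\theta_-)\ge t\,\mathbb E|f_j(X)|-2|\log(K/L)|.$$

If $\mathbb E|f_j(X)|=\infty$, then $U_n=\infty$ for every $n$. This occurs, for example, when $p=q=h$ is the Cauchy density and $f(x)=(1,x)$. Part 3 therefore covers every case in which the conclusion of his Proposition 9 is true.

## 5 | DISCUSSION

The Rademacher criterion and both of its applications follow from the replacement step (3). The structure of the two models enters only through the deterministic estimate (4). For networks, the moment requirement falls from order $2+\eta$ to order one. The rates implicit in Christensen's proofs, $n^{-1/2+1/(2+\eta)}$ for networks and $n^{-1/4}$ for mixtures, both improve to $n^{-1/2}$. Our constants do grow with the number of parameters. If constants free of the layer widths are wanted, a norm-based complexity bound can be inserted into Proposition 3 instead.

The conclusions of Proposition 4 are classical, although the rate is usually derived by chaining with bracketing entropy (Van der Vaart, 1998, Example 19.7 and Corollary 19.35). A reader who needs neither the general criterion nor the rate may also combine Propositions 5 and 6 with the standard finite-net argument (see Newey, 1991). For a finite $\delta$-net $F\subseteq\Theta$, condition (4) gives

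$$U_n\le\max_{\theta\in F}|J_n(\theta)-J(\theta)|+\delta\Big(\frac1n\sum_{i=1}^nB(X_i)+\mathbb EB(X)\Big).$$

The strong law then yields $\limsup_nU_n\le2\delta\,\mathbb EB(X)$ almost surely. Letting $\delta\to0$ along a sequence shows that $U_n\to0$ almost surely in both models.

Finally, let $\Theta$ be compact in case 2 or 3, and let $\hat\theta_n$ minimise $J_n$. Then $J(\hat\theta_n)-\min J\le2U_n$. By (4), $J$ is continuous, so $J-\min J$ is bounded away from zero outside any open neighbourhood of the set of minimisers of $J$. The distance from $\hat\theta_n$ to that set therefore tends to zero almost surely. Convergence to a single parameter value is a separate question of identifiability, since hidden units and mixture components can be permuted.
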